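# Learning Anypaths at Linear Cost: Optimal Logarithmic Regret for Wireless Routing with Correlated Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of extra transmissions needed to learn a shortest anypath when the link statistics are unknown and the receptions of a broadcast may be arbitrarily correlated. For $N$ nodes, at most $N_{\max}$ neighbors per node and $T$ packets, Nourzad and Krishnamachari bound this regret by $O(N^2 2^{N_{\max}}\log^2T)$. We give a polynomial-time algorithm whose regret, for fixed link quality and gap, is $O(N\log N\log T)$ plus an explicit lower-order term. The parameter $N_{\max}$ appears only linearly, in a term that does not grow with $T$. The algorithm needs no knowledge of the horizon, the link quality or the gap. We also determine the optimal coefficient of $\log T$ for every network. Its worst-case value is $\Theta(Nv^2/\delta)$, where $v$ is at most the expected transmission count of the weakest link and $\delta$ is the gap between relays.

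**Index Terms:** Wireless networks, anypath routing, correlated links, online learning, regret lower bounds.

## I. Introduction

Links in a wireless mesh are lossy, but a single broadcast may reach several neighbors. Anypath routing takes advantage of this by letting the receiver nearest to the destination carry the packet on [2], [3], [4]. Ranking the receivers requires delivery probabilities. A router that does not know them must learn them while it carries traffic, and the extra transmissions it spends are its *regret*.

Nourzad and Krishnamachari [1] combine Shortest Anypath routing with a deterministic schedule of dummy packets. Their scheme, DSEE-Anypath, has regret $O(N^22^{N_{\max}}\log^2T)$, or $O(N^2N_{\max}\log^2T)$ for independent links. These bounds take route costs to be $O(N)$ and treat the gap as a constant. The exponential factor is the number of parameters in a node's joint reception law.

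We show that, for fixed link quality and gap, the optimal asymptotic order is $N\log T$, whatever the degrees and correlations. Theorem 1 comes within a factor $O(\log N)$ of this order, with an efficient algorithm and a bound valid for every $T$. Its main ingredient is an exploration bonus that shrinks as the uncertainty downstream grows, and that Dijkstra's method can compute. Theorem 2 removes the remaining factor as $T\to\infty$ and identifies the optimal constant.

Section II reviews earlier work and Section III fixes the model. Section IV describes the algorithm, and Section V proves both theorems. Section VI gives networks on which the bounds are tight, and Section VII lists open questions.

## II. Related Works

AdaptOR [5] converges to the optimal average cost of opportunistic routing. Tehrani, Zhao and Javidi [6] obtain logarithmic regret in the local broadcast model, so the order $\log T$ itself is not new. TSOR [7] uses Thompson sampling, and its centralized bound, as quoted in [1], is $O(N^34^{N_{\max}}\log T)$. These papers and [1] are the closest to ours. We know of no earlier result that determines how the coefficient of $\log T$ scales with the network.

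For single-path routing and linear semi-bandits, Talebi et al. [8], Combes et al. [9], and Degenne and Perchet [10] exploit the fact that independent errors along a route add in squares. Cuvelier et al. [11] approximate the resulting indices in polynomial time. We use the same statistical principle. Their algorithms do not apply directly, because an anypath is random and its cost is nonlinear in the reception laws.

Gap-dependent bounds for tabular Markov decision processes [12], [13] sum over state–action pairs, of which an anypath problem has exponentially many. Merlis [14] avoids a similar growth in finite-horizon problems with lookahead, with regret of order $\sqrt T$. We borrow the clipping of small errors from [12], and the union bound over power-of-two sample sizes from [15].

The constant in Theorem 2 is of the type introduced by Graves and Lai [16]. The method that attains it follows Lattimore and Szepesvári [17] and Dong and Ma [18]. The theorem of [18] assumes bounded rewards and a unique optimal decision, and both assumptions fail here, so we give a proof. The main new content of Theorem 2 is the linear bound on this constant.

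## III. Background

### A. Single-rate Anypath Routing

The nodes are $1,\dots,N$, with source $1$ and destination $N\ge2$. Each $i\ne N$ has a known set $\mathcal N_i$ of at most $N_{\max}\le N-1$ possible neighbors. If the topology is unknown, $\mathcal N_i$ consists of all other nodes.

A broadcast by $i$ is received by a random set $S\subseteq\mathcal N_i$ with an arbitrary law $P_i$, independently of the past. We call $P=(P_i)$ the *network*. The hyperlink delivery ratios are $p_{iJ}=P_i(S\cap J\neq\emptyset)$, and $p_{ij}=p_{i\{j\}}$.

For $U\in[0,\infty]^N$ and $x\ge0$, with $\min\emptyset=\infty$, define
$$F_i(x;U)=\mathbb E\Big(x-\min_{j\in S}U_j\Big)^+=\int_0^x p_{i,\{j:U_j<u\}}\,du. \tag{1}$$
For finite $U$, write $F_i(U)=F_i(U_i;U)=U_i-\mathbb E\min_{S\cup\{i\}}U$. This is the largest expected decrease of $U$ that one broadcast can achieve. It is convex and positively homogeneous in $U$.

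The Shortest Anypath First (SAF) algorithm starts with $D_N=0$ and all other entries infinite. It repeatedly settles an unsettled node $i$ with the smallest key $\inf\{x:F_i(x;D)\ge1\}$, and sets $D_i$ to that key. The result $D_i$ is the least expected number of transmissions from $i$ to $N$ [3], [4]. When it is finite, $F_i(D)=1$. We assume that all distances in the true network are finite.

**Lemma 1 (SAF and comparison).** *Let $U\geq 0$ be finite, with $U_N=0$.*

*(a) Suppose $D$ is finite, and let $w_i(x)>0$ be continuous and nonincreasing. With keys $\inf\{x:F_i(x;W)\ge w_i(x)\}$, SAF returns a finite $W\geq 0$ with $W_N=0$ and $F_i(W)=w_i(W_i)$.*

*(b) If $F_i(U)\le1$ for all $i\neq N$, then $U\le D$.*

*(c) Fix $x$. If $F_i(U)\ge1$ for all $i\ne N$ with $U_i\le x$, then $D_i\le U_i$ for these $i$.*

*Proof.* (a) Some unsettled node has a link of positive probability to a settled node, so the least key is finite. Settling a node at value $u$ changes $F_i(x;W)$ only for $x>u$. Hence later keys are at least $u$, and the equations of settled nodes remain true.

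(b) Take a violating $i$ with least $D_i$. Then $F_i(D_i;U)\ge F_i(D_i;D)=1$. Since $F_i(\cdot\,;U)$ is strictly increasing where it is positive, $F_i(U)>1$, a contradiction.

(c) Take a violating $i$ with least $U_i$. Then $F_i(U_i;D)\ge F_i(U)\ge1$, so $D_i\le U_i$, a contradiction. ∎

Let $p_{\min}=\min_{i\ne N,\,j\in\mathcal N_i}p_{ij}$, which may be zero, and put
$$B=\max_iD_i,\qquad v=\min\{B,\,1/p_{\min}\}.$$
Following a single path shows that $1\le v\le B\le Nv$. Since $p_{ij}(U_i-U_j)\le F_i(U)$, we have
$$U_i\le B\ \text{ and }\ F_i(U)\le1\quad\Longrightarrow\quad U_i-U_j\le v\ \text{ for all }j\in\mathcal N_i. \tag{2}$$

### B. Regret

The learner is centralized, and each slot carries one broadcast. Either some node sends a dummy packet, or the holder $i$ of the current data packet sends that packet. In both cases the learner observes $S$, as in the local broadcast model of [4], [5], [6]. DSEE-Anypath also updates its estimates from data packets, although its proof uses only the dummy packets.

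After a data broadcast, the learner chooses the next holder $j\in S\cup\{i\}$. When a packet reaches $N$, the next one appears at the source. If the $T$th delivery occurs in slot $\tau$, the regret is
$$R_T=\mathbb E\tau-TD_1.$$

The *loss* $g_t$ of slot $t$ is $1$ for a dummy packet and $D_j-\min_{S\cup\{i\}}D$ for a data packet, so $0\le g_t\le B$. The *gap* $\delta$ is the least positive loss of a handover $(i,S,j)$ with $P_i(S)>0$, or $1$ if that is smaller. Ties between distances are allowed.

In a data slot, $1=g_t+(D_i-D_j)+\zeta_t$, where $\zeta_t=1+\min_{S\cup\{i\}}D-D_i$ is bounded and has conditional mean zero. Put $\zeta_t=0$ in dummy slots. Summing gives
$$\tau=TD_1+\sum_{t\le\tau}g_t+\sum_{t\le\tau}\zeta_t. \tag{3}$$
Hence $R_T=\mathbb E\sum_{t\le\tau}g_t$ whenever $\mathbb E\tau<\infty$. Likewise, every bounded stopping time $\sigma\le\tau$ satisfies
$$\mathbb E\sigma\le TD_1+\mathbb E\sum_{t\le\sigma}g_t. \tag{4}$$

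## IV. Self-Tuning Optimistic Anypath Routing

Consider a path whose nodes have independent estimation errors with variances $\sigma_i^2$. Its confidence width is $\phi=(\beta\sum_i\sigma_i^2)^{1/2}$, where $\beta$ sets the confidence level. Adding a node $i$ increases $\phi$ by an amount of order $\beta\sigma_i^2/\phi$. We therefore discount the cost of a broadcast in inverse proportion to the width. The width itself is read off as the difference between the empirical and the optimistic distance.

Epoch $k\geq1$ consists of the slots $2^{k-1}\le t<2^k$ and uses
$$\beta=\beta_k=4k+2N\ln(3k).$$
Let $n_i$ be the largest power of two not exceeding the number of broadcasts made by $i$. Let $\hat P_i$ be the empirical law of its first $n_i$ reception sets. Hats denote quantities of the network $\hat P$. If node $i$ has not yet broadcast, we set $n_i=0$ and $\hat v=\infty$. Define
$$s_i=5\sqrt{\frac{\hat v\beta}{n_i}},\qquad \lambda_i(x)=\min\Big\{s_i,\ \frac{\hat v s_i^2}{(\hat D_i-x)^+}\Big\}, \tag{5}$$
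where a zero denominator gives $\lambda_i(x)=s_i$.

**Algorithm 1 (STO-Anypath).** Repeat the following.

1. Update $\beta$, $(n_i)$, $\hat D$ and $\hat v$.
2. *Exploration.* If $\min_in_i<100\beta\hat v$, a node $i\neq N$ with the fewest broadcasts sends a dummy packet. Return to line 1.
3. *Exploitation phase.* Otherwise, run SAF on $\hat P$ with costs $w_i(x)=1-\lambda_i(x)$ to obtain $W$. Until the current packet is delivered or the epoch ends, broadcast it and hand it to a node of $S\cup\{i\}$ with least $W$. The sender wins ties.

In line 3, $\hat D$ is finite and $s_i\le1/2$. Writing $\lambda_i=\lambda_i(W_i)$, Lemma 1 gives
$$\hat F_i(W)=1-\lambda_i\ge\tfrac12,\qquad 0\le W\le\hat D. \tag{6}$$

The inputs to SAF change $O(N\log t)$ times in the first $t$ slots. Each $\hat F_i(\cdot\,;W)$ has at most $N_{\max}+1$ linear pieces, whose slopes are counted from the stored reception sets. Each key solves a linear or quadratic equation. The total number of arithmetic operations is therefore polynomial in $N$ and $t$.

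## V. Performance Analysis

Throughout, $c$ denotes a universal constant that may change from line to line. We use the standard inequality
$$\textstyle\sum_S\big(\sqrt{P_i(S)}-\sqrt{Q_i(S)}\big)^2\le \mathrm{KL}(P_i\|Q_i). \tag{7}$$

**Lemma 2 (Chernoff–Hoeffding bound).** *If $\bar X$ is the average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$, then*
$$\Pr\big(n(\sqrt{\bar X}-\sqrt\mu)^2>x\big)\le2e^{-x}.$$

Indeed, by [19, Theorem 1] the tail of $\bar X$ beyond $a$, on either side of $\mu$, is at most $e^{-n\,\mathrm{kl}(a,\mu)}$. Here $\mathrm{kl}$ is the Bernoulli divergence, and (7) gives $\mathrm{kl}(a,\mu)\ge(\sqrt a-\sqrt\mu)^2$.

### A. A Bound for Every Horizon

**Theorem 1 (STO-Anypath routing).** *For every network and every $T\ge1$, with $L=\ln(8TNB/\delta)$, Algorithm 1 has regret*
$$R_T\le c\,\frac{Nv^2}{\delta}\,\ln\!\Big(\frac{eB}{v}\Big)\,(L+N\ln L)+c\,\frac{NBvN_{\max}}{\delta}.$$

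Since $B\le Nv$, for fixed $v$ and $\delta$ this becomes
$$R_T=O\big(N\log N\,\log T+N^2\log N\,\log\log (NT)+N^2N_{\max}\big).$$
Independence of the links is not required.

*Proof.* Regard each node's sequence of reception sets as drawn in advance.

**Step 1: Valid slots.** Call a slot *valid* if the following inequalities hold, with the current $\beta$, for all power-of-two sample sizes $n_i$ reached before that slot:
$$\big|\sqrt{\hat p_{iJ}}-\sqrt{p_{iJ}}\big|\le\sqrt{\beta/n_i}\quad\text{for all } i \text{ and } J\subseteq\mathcal N_i, \tag{8}$$
$$\sum_{i\neq N}b_i\le1,\qquad\text{where } b_i=\frac{n_i}{v\beta}\Big(\sqrt{\hat F_i(D)}-1\Big)^2. \tag{9}$$
Validity is determined by the past, and the valid slots of an epoch form an initial segment of it.

By (2), $\hat F_i(D)/v$ is an average of variables in $[0,1]$ with mean $1/v$. For fixed sample sizes the $b_i$ are independent, and Lemma 2 gives $\mathbb Ee^{\beta b_i/2}\le3$. Each node has at most $k$ possible sample sizes in epoch $k$. So (9) fails in that epoch with probability at most $(3k)^Ne^{-\beta/2}=e^{-2k}$, and (8) fails with probability at most $2kN2^{N_{\max}}e^{-\beta}\le e^{-2k}$. The expected number of invalid slots is at most $\sum_{k\ge1}2^ke^{-2k}<1$.

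**Step 2: Exploration.** Consider a valid slot at which line 1 has just been executed. Suppose $n=\min_in_i\ge1$, and let $a=\sqrt{v\beta/n}$. By (9), $|\hat F_i(D)^{1/2}-1|\le a$. Homogeneity and Lemma 1(b),(c) give $\hat D\ge D/(1+a)^2$, and also $\hat D\le D/(1-a)^2$ if $a<1$. Therefore
$$|\hat B^{-1/2}-B^{-1/2}|\le aB^{-1/2}\le\sqrt{\beta/n}.$$
By (8), the same bound holds for $|\hat p_{\min}^{1/2}-p_{\min}^{1/2}|$. Hence $|\hat v^{-1/2}-v^{-1/2}|\le\sqrt{\beta/n}$.

If the algorithm explores, it follows that $n<121\beta v$. Through epoch $k$, each node thus sends at most $242v\beta_k+1$ dummy packets in valid slots. If the algorithm exploits, it follows that
$$0.9\le\sqrt{\hat v/v}\le1.1. \tag{10}$$

**Step 3: The width covers the error.** Fix an exploitation phase whose first slot is valid, and put $\phi=\hat D-W\ge0$. We claim that $|D_i-\hat D_i|\le\phi_i$ for all $i$, which implies
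$$0\le D-W\le2\phi. \tag{11}$$

Let $\epsilon_i=|\hat F_i(D)-1|$. By (9) and (10), $|\hat F_i(D)^{1/2}-1|\le\frac29s_i\sqrt{b_i}\le\frac19$. Hence $\epsilon_i\le\frac12s_i\sqrt{b_i}\le\frac14$, and
$$\epsilon_i-\frac{\lambda_i}{2}\le\frac{b_i\phi_i}{8\hat v}. \tag{12}$$
Indeed, the left side is nonpositive if $\lambda_i=s_i$. Otherwise $\lambda_i=\hat vs_i^2/\phi_i$, and (12) follows from the AM–GM inequality.

We also need a bound on slopes. Suppose that $Z_i>U_i$, and that $Z_j\le U_j$ whenever $U_j<U_i$. Restricting the expectation in (1) to the event $\{\min_SU<U_i\}$ gives
$$\hat F_i(Z)\ge\hat F_i(U)+h\,(Z_i-U_i),\qquad h=\hat P_i\big(\min\nolimits_SU<U_i\big). \tag{13}$$
For $U=D$, (2) and (10) give $h\ge\hat F_i(D)/v\ge1/(2\hat v)$. For $U=\hat D$, (2) applied to $\hat P$ gives $h\ge1/\hat v$.

List the nodes by increasing $D$, and set $b_N=0$. We prove by induction that
$$\hat D_i-D_i\le\Big(\alpha+\frac{b_i}{4}\Big)\phi_i,\qquad\text{where }\alpha=\frac12+\frac14\sum_{j\text{ before }i}b_j.$$
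By (9), these coefficients never exceed $3/4$. The destination is trivial. For another node $i$, put $Z=\hat D-\alpha\phi=(1-\alpha)\hat D+\alpha W$. The induction hypothesis gives $Z_j\le D_j$ for earlier $j$. Convexity and (6) give $\hat F_i(Z)\le1-\lambda_i/2$. If $Z_i\leq D_i$, we are done. Otherwise (13) and (12) yield
$$Z_i-D_i\le2\hat v\,(\epsilon_i-\lambda_i/2)\le b_i\phi_i/4,$$
which completes the induction.

For the other direction, list the nodes by increasing $\hat D$ and define $\alpha$ from this list. We prove $D_i-\hat D_i\le(\alpha+b_i/4)\phi_i$. Put $Z=(D+\alpha W)/(1+\alpha)$. The induction hypothesis gives $Z_j\le\hat D_j$ for earlier $j$, and convexity gives
$$\hat F_i(Z)\le1+\frac{\epsilon_i-\lambda_i/2}{1+\alpha}.$$
If $Z_i\le\hat D_i$, we are done. Otherwise (13) and (12) yield
$$D_i-\hat D_i-\alpha\phi_i=(1+\alpha)(Z_i-\hat D_i)\le b_i\phi_i/8.$$
This proves the claim.

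**Step 4: Each sample size is used briefly.** We show that node $i$ makes at most $3n$ valid data broadcasts in phases that use $n_i=n$. It suffices to show that it has made fewer than $4n$ broadcasts before any such slot.

Let $J=\{j\in\mathcal N_i:W_j<W_i\}$. By (2) and (6), $\hat p_{iJ}\ge1/(2\hat v)\ge50\beta/n$. So (8) gives $\sqrt{p_{iJ}}\ge6\sqrt{\beta/n}$.

The phase began with fewer than $2n$ broadcasts by $i$, and a packet never returns to a node within a phase. If $i$ still holds the packet after $4n$ broadcasts, then broadcasts $2n+1,\dots,4n$ all missed $J$. The estimate of $p_{iJ}$ from $4n$ samples is then half the estimate from $2n$ samples. In a valid slot, however, (8) makes their ratio at least $(5/7)^2>1/2$.

**Step 5: A potential for the losses.** Put $\gamma=\delta/(4B)$ and
$$V=D-(1+\gamma)W-\delta/4,\qquad r_i=1-F_i(W).$$
Consider a valid data slot with holder $i$, next holder $j$ and loss $g$. With minima taken over $S\cup\{i\}$,
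$$V_j-g=\min D-(1+\gamma)\min W-\delta/4\ \ge\ -\delta/2,$$
because $W\le D\le B$. Since $g=0$ or $g\ge\delta$, it follows that
$$V_j^+\ge(V_j-g)^++g/2.$$
Given the past, $V_j-g$ has mean $V_i+\gamma-(1+\gamma)r_i$. Jensen's inequality now gives
$$\tfrac12\,\mathbb E[g\mid\text{past}]\le\mathbb E[V_j^+-V_i^+\mid\text{past}]+\chi,\qquad \chi=(2r_i-\gamma)^+\,\mathbf 1\{V_i>0\}. \tag{14}$$

Let $\sigma=\min\{\tau,m\}$ for an integer $m\geq 1$, and let $K$ be the epoch of slot $\sigma$. Sum (14) over the valid data slots up to $\sigma$. The differences $V_j^+-V_i^+$ telescope within each phase. Their sum is at most $0$ if the last counted slot delivers the packet, and at most $B$ otherwise. The second case occurs at most once per epoch. Since $BK\le Nv\beta_K$, Steps 1 and 2 give
$$\mathbb E\sum_{t\le\sigma}g_t\le cNv\,\mathbb E\beta_K+2\,\mathbb E\sum\chi. \tag{15}$$

**Step 6: Summation.** Let $\xi_{i,n}=\max_J(\sqrt{\hat p_{iJ}}-\sqrt{p_{iJ}})^2$, computed from the first $n$ samples of node $i$. Then $\hat p_{iJ}-p_{iJ}\le2\sqrt{\hat p_{iJ}\,\xi_{i,n}}$. By (2), the integrand of $\hat F_i(W)$ in (1) vanishes outside an interval of length $\hat v$. Cauchy–Schwarz and (6) therefore give, for $n=n_i$,
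$$r_i=\lambda_i+\hat F_i(W)-F_i(W)\le\lambda_i+2\sqrt{\hat v\,\xi_{i,n}}.$$
If $V_i>0$, then $\phi_i>\delta/8$ by (11). Using (5) and (10), we obtain $\chi\le(u_n-\gamma/2)^++(y_{i,n}-\gamma/2)^+$, where
$$u_n=c\min\Big\{\sqrt{\frac{v\beta_K}{n}},\ \frac{v^2\beta_K}{\delta n}\Big\},\qquad y_{i,n}=5\sqrt{v\,\xi_{i,n}}.$$
By Step 4, it remains to multiply these terms by $3n$ and sum over nodes and powers of two.

For the first term, let $n_0=v^3\beta_K/\delta^2$. The sizes $n\le n_0$ contribute at most $c\sqrt{v\beta_Kn_0}=cv^2\beta_K/\delta$ in total. Each larger size contributes at most $cv^2\beta_K/\delta$, and the term vanishes once $n>c(B/v)n_0$. The total for one node is at most $c(v^2\beta_K/\delta)\ln(eB/v)$.

For the second term, Lemma 2 gives $\Pr(n\xi_{i,n}>x)\le2^{N_{\max}+1}e^{-x}$, so $\mathbb E(n\xi_{i,n})^2\le cN_{\max}^2$. Since $(y-\gamma/2)^+\le\min\{y,8y^4/\gamma^3\}$,
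$$\mathbb E(y_{i,n}-\gamma/2)^+\le c\min\Big\{\Big(\frac{vN_{\max}}n\Big)^{1/2},\ \frac1{\gamma^3}\Big(\frac{vN_{\max}}n\Big)^2\Big\}.$$
After multiplication by $3n$, these bounds form two geometric series that meet at $n=vN_{\max}/\gamma^2$. Their sum is at most $cvN_{\max}/\gamma$. Thus (15) becomes
$$\mathbb E\sum_{t\le\sigma}g_t\le c\,\frac{Nv^2}\delta\ln\!\Big(\frac{eB}v\Big)\mathbb E\beta_K+c\,\frac{NBvN_{\max}}\delta. \tag{16}$$

By concavity, $\mathbb E\beta_K\le\beta_{1+\log_2\mathbb E\sigma}$. So (4) and (16) give
$$\mathbb E\sigma\le TB+c(NB/\delta)^3(1+\ln\mathbb E\sigma).$$
Hence $\ln\mathbb E\sigma\le cL$ and $\mathbb E\beta_K\le c(L+N\ln L)$, uniformly in $m$. Letting $m\to\infty$ shows that $\mathbb E\tau<\infty$, and (16) gives the theorem. ∎

### B. The Optimal Coefficient of $\log T$

An *order* $\pi$ of a network is a ranking of its nodes in which $N$ comes first and every other node has a link of positive probability to an earlier node. It hands the packet to the earliest node of $S\cup\{i\}$. Let $q_i^\pi$ be the expected number of broadcasts by $i$ per packet, and let $\Gamma_\pi=\sum_iq_i^\pi-D_1$ be the expected loss per packet. The order is *optimal* if $\Gamma_\pi=0$.

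Let $A$ be the set of nodes that a packet can reach from the source by handovers of zero loss. Optimal orders never leave $A$. Conversely, every node of $A$ is visited by some optimal order. To see this, take a zero-loss walk to that node without repetitions. Rank the nodes by $D$, breaking ties in favor of nodes on the walk, later ones first. At each node of the walk, the packet then advances along it with positive probability.

A *plan* $(x,y)\geq0$ routes $x_\pi$ packets by each order $\pi$ and sends $y_i$ dummy packets from each node $i$. Its sample counts and its cost are
$$m_i=\sum_\pi x_\pi q_i^\pi+y_i,\qquad \sum_\pi x_\pi\Gamma_\pi+\sum_iy_i.$$
An *alternative* is a network $Q$ on the same sets $\mathcal N_i$ such that $Q_i=P_i$ on $A$, every $\kappa_i(Q)=\mathrm{KL}(P_i\|Q_i)$ is finite, and $D_1(Q)<D_1$. Let $C(P)$ be the infimum of the costs of plans satisfying
$$\sum_im_i\kappa_i(Q)\ge1\quad\text{for every alternative }Q. \tag{17}$$
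An algorithm is *consistent* if $R_T=o(T^a)$ for every $a>0$ on every network with finite distances.

**Theorem 2 (Optimal regret).**

*(a) Every network satisfies $C(P)\le40\,(N-|A|)\,v^2/\delta$.*

*(b) Every consistent algorithm has $\liminf_{T\to\infty} R_T/\ln T\ge C(P)$.*

*(c) There is an algorithm, given only $T$ and the sets $\mathcal N_i$, for which $R_T/\ln T\to C(P)$ on every network.*

For positive constant weights $w$, let $D^w$ solve $F_i(D^w)=w_i$, as in Lemma 1(a). Ranking the nodes by $D^w$ gives an order $\pi$, and telescoping shows that $\sum_iw_iq_i^\pi=D_1^w$.

*Proof of (a).* Let $I$ be the complement of $A$. If $I$ is empty, there are no alternatives and $C(P)=0$. Otherwise put $\theta=40v^2/\delta$. Among plans of cost at most $\theta|I|$, choose one that maximizes $\sum_{i\in I}\ln m_i$. This is a proportionally fair allocation [20]. It exists because the attainable vectors $(m_i)_{i\in I}$ form a compact convex set containing a positive vector. We show that it satisfies (17).

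Put $\mu_i=\theta/m_i$ on $I$ and $\mu_i=0$ on $A$. First-order optimality gives $\sum_i\mu_im_i'\le\theta|I|$ for the counts $m'$ of any competing plan. Applying this to plans with one nonzero entry yields
$$\mu_i\le1,\qquad\sum_i\mu_iq_i^\pi\le\Gamma_\pi\ \text{ for every order }\pi.$$

Take $w=1-\mu/2$. The second inequality gives $D_1^w\ge D_1$, while Lemma 1(b) gives $D^w\le D$. So $D_1^w=D_1$.

Suppose that $i\in A\setminus\{N\}$ and $D_i^w=D_i$. The minima of $D^w$ and $D$ over $S\cup\{i\}$ have the same mean, so they agree for every possible $S$. In particular, $D^w=D$ at every minimizer of $D$. By induction along zero-loss walks, these statements hold throughout $A$.

Now set $U=(D+D^w)/2$. Then $U_1=D_1$, and convexity gives $F_i(U)\le1-\mu_i/4$. A handover from $i\in A$ to $j\in I$ has loss at least $\delta$, so
$$U_j-\min_{S\cup\{i\}}U\ge\delta/2. \tag{18}$$

Suppose that an alternative $Q$ has $\sum_im_i\kappa_i<1$. By (2), $(U_i-\min_SU)^+\le v$ for every $S\subseteq\mathcal N_i$. The triangle inequality in $\ell^2$ and (7) give $F_i^Q(U)^{1/2}\le F_i(U)^{1/2}+\sqrt{v\kappa_i}$, where the superscript denotes the network $Q$. For $i\in I$ it follows that
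$$F_i^Q(U)\le1-\frac{\mu_i}4+2\sqrt{v\kappa_i}+v\kappa_i\le1+\frac{5v\kappa_i}{\mu_i}.$$

Route one packet on $Q$ by ranking the nodes according to $D(Q)$. Let $\rho$ be the probability that it leaves $A$, and let $q_i$ be its expected broadcast counts. We claim that $q_i\le4v\rho$ for $i\in I$. Node $i$ is reached with probability at most $\rho$, so it suffices to bound the expected stay there.

- If $v=B$, the expected stay is at most $D_i(Q)\le D_1(Q)<v$.
- If $v=1/p_{\min}$, then $\kappa_i<1/\theta\le1/(40v^2)$. By (7), every link of $Q_i$ has probability at least $1/(4v)$, so the expected stay is at most $4v$.

Telescoping $U$ along the route and using (18), we get
$$D_1\le\sum_iq_iF_i^Q(U)-\frac{\rho\delta}2\le D_1(Q)+\frac{\rho\delta}2\Big(\sum_{i\in I}m_i\kappa_i-1\Big)\le D_1(Q).$$
This contradicts $D_1(Q)<D_1$. ∎

*Proof of (b).* Let $\bar m_i$ be the expected number of broadcasts by $i$ up to slot $\tau$. For positive weights $w$, a data broadcast by $i$ lowers the holder's value of $D^w$ by at most $w_i$ in expectation. Therefore
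$$\sum_iw_i\bar m_i\ge TD_1^w\ge T\min_\pi\sum_iw_iq_i^\pi.$$
By continuity, the outer inequality holds for all $w\ge0$. The separation theorem then puts $\bar m/T$ in $\operatorname{conv}\{q^\pi\}+\mathbb R_+^{N-1}$. So $\bar m$ is the count vector of a plan with $\sum_\pi x_\pi=T$, and the cost of that plan is exactly $R_T$. Its entries, apart from those of optimal orders, are $O(R_T)$. In particular, $\sum_{i\notin A}\bar m_i=o(T)$.

Fix an alternative $Q$ and put $d=D_1-D_1(Q)>0$. Let $g_t^Q$ and $\zeta_t^Q$ be the terms of (3) computed from $D(Q)$. Subtracting the two versions of (3) gives
$$\sum_{t\le\tau}g_t^Q\ge Td+\sum_{t\le\tau}(\zeta_t-\zeta_t^Q).$$
Under $P$, the terms of the last sum are bounded, and they have conditional mean zero at nodes of $A$. Since $\mathbb E\tau=O(T)$, that sum has expected absolute value $O(\sqrt T)+o(T)$. Hence the event $\mathcal E=\{\sum_{t\le\tau} g_t^Q\ge Td/2\}$ has probability tending to $1$ under $P$. Under $Q$, Markov's inequality and consistency bound its probability by $T^{-1+o(1)}$.

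The chain rule and the data-processing inequality for relative entropy, as in [21, Lemma 1], give
$$\sum_i\bar m_i\kappa_i(Q)\ge\Pr\nolimits_P(\mathcal E)\ln\frac1{\Pr_Q(\mathcal E)}-\ln2\ge(1-o(1))\ln T.$$
Delete the optimal orders from the plan, which changes neither its cost nor this sum, and divide by $\ln T$. If $\liminf R_T/\ln T$ is finite, the resulting plans have a limit point with that cost. The limit satisfies (17) for every $Q$. ∎

*Proof of (c).* Put $\ell=\ln T$ and $\eta=1/\ln\ell$. The algorithm has three stages.

1. Every node sends $\lceil\ell^{3/4}\rceil$ dummy packets. Tildes denote quantities of the resulting empirical network. Let $\Pi$ consist of its orders with $\tilde\Gamma_\pi\le\eta$, and let $\tilde A$ be the set of nodes that they visit.
2. Choose a cheapest plan for $\tilde P$, with entries at most $1/\eta$, subject to $\sum_i\tilde m_i\mathrm{KL}(\tilde P_i\|Q_i)\ge1$. This constraint is imposed for every $Q$ that has finite divergences, equals $\tilde P$ on $\tilde A$, and has $D_1(Q)\le\tilde D_1-\eta/2$. Multiply the plan by $(1+\eta)\ell$, round up, and execute it. Also route $\lceil\ell^2\rceil$ packets by each order in $\Pi$.
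3. Let $M_i$ and $\check P_i$ be the broadcast counts and empirical laws so far. Let $\mathcal U$ consist of the networks $Q$ whose nonzero probabilities $Q_i(S)$ are all at least $\eta$ and which satisfy $\sum_iM_i\mathrm{KL}(\check P_i\|Q_i)\le\ell+\sqrt\ell$. If $\max_iM_i\le\ell^3$ and some $\pi\in\Pi$ costs at most $D_1(Q)+\eta$ on every $Q\in\mathcal U$, use $\pi$ for all remaining packets.

If a stage cannot be carried out or the test fails, run Algorithm 1 afresh on the remaining packets. Below, $T$ is large and implied constants may depend on $P$.

*Wrong commitment.* For fixed counts, the method of types [22, Section 11.1] gives
$$\Pr\Big(\sum_iM_i\mathrm{KL}(\check P_i\|P_i)>x\Big)\le e^{-x}\prod_i(M_i+1)^{2^{N_{\max}}}.$$
A union bound over counts up to $\ell^3$ shows that the algorithm commits while $P\notin\mathcal U$ with probability at most $1/T$. Every order of $\tilde P$ is an order of $P$, so this event contributes $O(1)$ regret. If $P\in\mathcal U$, the committed order is optimal, because $\eta$ is below every positive $\Gamma_\pi$.

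*Stability.* Let $\epsilon=\ell^{-1/3}$. By Lemma 2, with probability $1-o(\ell^{-2})$, all empirical laws from at least $\ell^{3/4}$ samples are within $\epsilon$ of $P$ entrywise. They then have the supports of $P$. Each $q^\pi$ is smooth near $P$, and its zero pattern depends only on the supports. Hence $\tilde q_i^\pi=(1+O(\epsilon))q_i^\pi$, the set $\Pi$ consists of the optimal orders, and $\tilde A=A$. We use two further facts.

- **(S1)** If $P'$ and $P''$ have the support of $P_i$ and lie within $\epsilon$ of it, then $\mathrm{KL}(P''\|Q_i)\ge(1-O(\epsilon))\mathrm{KL}(P'\|Q_i)-O(\epsilon)$, uniformly in $Q_i$. This holds because $P''\ge(1-O(\epsilon))P'$ and the two entropies differ by $O(\epsilon)$.
- **(S2)** If $Q$ has finite distances, $D_1(Q)=O(1)$, and $Q'$ is within $O(\epsilon)$ of $Q$, then $D_1(Q')\le D_1(Q)+O(\epsilon)$. To see this, apply (1) and Lemma 1(c) to $(1+O(\epsilon))D(Q)$ on the nodes with $D_i(Q)\le D_1(Q)$.

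*Cost of stages 1 and 2.* Suppose $\tilde P$ is within $\epsilon$ of $P$. Take any $Q$ constrained in stage 2, and replace its laws on $A$ by those of $P$. By (S2), the result is an alternative. By (S1), any fixed plan satisfying (17), multiplied by any fixed factor greater than $1$, is therefore admissible in stage 2.

True and estimated plan costs differ by $O(\epsilon/\eta)$, so the chosen plan has true cost at most $C(P)+o(1)$. If $\tilde P$ is inaccurate, the conditional expected loss is still $O(\ell^2)$. The two stages thus lose at most $(C(P)+o(1))\ell$ in expectation.

*The test passes.* By Chebyshev's inequality, with probability $1-o(1)$ we have $\max_iM_i\le\ell^3$, together with
$$M_i=\Omega(\ell^2)\ \text{ on } A\setminus\{N\},\qquad M_i\ge(1+\eta)\ell\,\tilde m_i\ \text{ off } A.$$
For the last inequality, the samples of stage 1 absorb both the bias $O(\ell\epsilon/\eta)$ and the fluctuations, whose standard deviation is $O(\sqrt{\ell/\eta})$.

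Suppose these bounds hold and the empirical laws are accurate, and let $Q\in\mathcal U$. By (7), $Q_i$ is within $O(\epsilon)$ of $P_i$ on $A$. Since $\epsilon=o(\eta)$, their supports agree there. Every $\pi\in\Pi$ therefore stays in $A$ and costs $D_1+O(\epsilon)$ on $Q$.

Suppose that $D_1(Q)\le D_1-3\eta/4$. By (S2), replacing $Q$ by $\tilde P$ on $A$ gives a network constrained in stage 2. Then (S1) gives
$$\sum_iM_i\mathrm{KL}(\check P_i\|Q_i)\ge(1+\eta)\,\ell\,(1-O(\epsilon/\eta))>\ell+\sqrt\ell,$$
which contradicts $Q\in\mathcal U$. Hence the test passes with probability $1-o(1)$. By Theorem 1, the fallback contributes $o(1)\cdot O(\ell)$.

Altogether $R_T\le(C(P)+o(1))\ln T$. The algorithm is therefore consistent, and (b) gives the limit. ∎

### C. Comparison

The table lists the leading terms as $T\to\infty$. Our entries hold $v$ and $\delta$ fixed, so that route costs are $O(N)$, as in [1].

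| Result | Leading term |
|---|---|
| DSEE-Anypath, correlated links [1] | $N^22^{N_{\max}}\log^2T$ |
| DSEE-Anypath, independent links [1] | $N^2N_{\max}\log^2T$ |
| TSOR [7], as quoted in [1] | $N^34^{N_{\max}}\log T$ |
| Theorem 1, any correlations | $N\log N\,\log T$ |
| Theorem 2, any correlations | $N\log T$ |
| Lower bound, independent links, $N_{\max}=2$ | $N\log T$ |

## VI. Example Networks

In place of simulations, we evaluate the lower bound on two families with independent links. Fix $v\ge4$ and $0<\delta\le1$.

**A ladder.** Let $N=2M+1$. A chain of $M$ links, each of probability $1/(v-\delta)$, joins the source to the destination. Each chain node other than the destination also reaches its own *side relay* with probability $1/2$. That relay reaches the next chain node with probability $1/v$. Here $N_{\max}=2$ and $B=\Theta(Nv)$.

**A star.** Let $N\geq4$. The source reaches each of $N-2$ relays with probability $1/2$. One relay reaches the destination with probability $1/(v-\delta-2)$. The other $N-3$ are side relays and reach it with probability $1/v$. Here $D_1=v-\delta$ and $B=v$.

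In both families the network parameters are exactly $v$ and $\delta$. Handing a packet to a side relay loses at least $\delta$ and yields $v$ broadcasts there on average. A dummy packet costs $1$. Any plan therefore pays at least $\delta/v$ per sample of a side relay.

Raising the outgoing probability of one side relay $j$ just above $1/(v-\delta)$ gives an alternative. Using $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, condition (17) forces
$$m_j\ge\frac1{\mathrm{kl}\big(1/v,\,1/(v-\delta)\big)}\ge\frac{v^2(v-\delta-1)}{\delta^2}\ge\frac{v^3}{2\delta^2}.$$
Hence
$$C(P)\ge\frac{(N-1)v^2}{4\delta}\ \text{ on the ladder},\qquad C(P)\ge\frac{(N-3)v^2}{2\delta}\ \text{ on the star}.$$

Thus Theorem 2(a) is sharp up to a universal constant, jointly in $N$, $v$ and $\delta$. On the star, $\ln(eB/v)=1$, so the leading term of Theorem 1 is sharp as well.

The proof of Theorem 2(b) uses consistency only at $P$ and at the alternatives considered. Those used here have independent links, so both lower bounds also hold for a learner that knows the links to be independent.

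## VII. Conclusion and Future Work

The optimal coefficient of $\log T$ in anypath routing is $\Theta(Nv^2/\delta)$ in the worst case, regardless of the number of neighbors, the correlations and the route lengths. STO-Anypath attains it within a factor $O(\ln(eB/v))$, which is at most $O(\log N)$. It runs in polynomial time and has an explicit bound at every horizon.

The algorithm that attains the exact constant needs the horizon and solves a large optimization problem, and we have not bounded its remainder uniformly over networks. We do not know whether an efficient algorithm can remove the factor $\ln(eB/v)$ while keeping a polynomial remainder. It would also be useful to treat decentralized learners, and protocols in which only the forwarding set acknowledges a data packet.
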